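# Tree-Structured Boolean Circuits Are Hard to Learn, Even Without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach and Shalev-Shwartz showed that gradient descent learns a tree-structured Boolean circuit over a product distribution when the gates are correlated with the label. Their lower bound for uncorrelated circuits comes from parities, which Gaussian elimination learns easily. We show that the standard Learning Parity with Noise (LPN) assumption rules out *every* efficient learner. For each polynomial time bound, we give an explicit read-once formula $F$ over AND and XOR whose labels $F(x\oplus s)$, for a secret $s$, cannot be told from random bits. The labels are noiseless, and the inputs may come from any non-degenerate product distribution or any mixture of such distributions. The pseudorandomness of these formulas is in fact equivalent to the LPN assumption. This determines which sets of two-input gates give read-once formulas that are learnable under product distributions. Assuming also that sparse noisy parities are hard, we show that inverse-polynomial correlation is the exact threshold for polynomial-time learning, by any algorithm.

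## 1 Introduction and Motivation

Deep networks are hard to learn in the worst case, so a theory of deep learning has to say which features of a problem make it easy. Malach and Shalev-Shwartz (2019) proposed *local correlation*. They studied circuits shaped as a complete binary tree, with an arbitrary two-input gate at every node. If the input bits are independent and every relevant gate is correlated with the label, layerwise gradient descent recovers the target.

Is the correlation needed? Their answer rests on parities, which have no local correlations under the uniform distribution and defeat statistical-query algorithms. But parities are learnable by Gaussian elimination, and even by SGD on a suitably designed network (Abbe and Sandon, 2020). Trees with no XOR gates are also learnable under product distributions (Schapire, 1994). So one might hope that correlation tests and linear algebra together learn the whole class. In that case, local correlation would describe a limit of certain algorithms and say little about the problem itself.

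To see why this hope fails, consider the label
$$y=\langle s,a\rangle\oplus(z_1\wedge\dots\wedge z_k).$$
If the bits $z_i$ were random and hidden, this would be a parity with noise rate $2^{-k}$, which is believed to be hard. A circuit has no hidden random bits. However, each $z_i$ can itself be a noisy parity on new variables, whose noise is produced in the same way, and so on. After $r$ rounds the formula has grown by a factor of about $k^r$. The probability that the noise at the bottom affects the label has fallen to $2^{-\Omega(kr)}$. For a large constant $k$, this is below any given inverse polynomial in the size, so the remaining noise can be deleted without the learner noticing.

In this paper we turn this argument into a hardness theorem for tree-structured circuits. The theorem holds for improper learning, with an inverse-polynomial advantage over guessing. The learner may know the tree and every gate, and lack only the list of negated inputs. The same circuits are hard on all non-degenerate product distributions, so biasing or perturbing the inputs does not help. To the best of our knowledge, this is the first proof from a standard cryptographic assumption that read-once formulas are hard to learn under the uniform distribution.

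We then return to local correlation. Under a hardness assumption for sparse noisy parities, we build hard circuits in which *every* relevant gate is correlated with the label, at any prescribed level $n^{-\omega(1)}$. Correlation $n^{-O(1)}$ suffices for gradient descent. Hence no polynomial-time algorithm works under a substantially weaker correlation guarantee than gradient descent does.

## 2 Related Work

**Learning read-once formulas.** A formula is read-once if every variable appears at most once, as in a tree-structured circuit. Such formulas are learnable with membership and equivalence queries, even with arbitrary gates of constant fan-in (Bshouty, Hancock and Hellerstein, 1995). From random examples on arbitrary distributions, they are as hard as general formulas (Kearns, Li, Pitt and Valiant, 1987), and so are cryptographically hard (Kearns and Valiant, 1994). That reduction makes many input bits copies of one another, so it says nothing about product distributions. The formulas that Kharitonov (1993) proves hard under the uniform distribution read their variables many times. See ten Cate (2026) for the role of the gate set in distribution-free learning.

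**Failures and successes of gradient-based algorithms.** The lower bounds of Kearns (1998) and Shalev-Shwartz, Shamir and Shammah (2017) apply to statistical queries and inexact gradients. Recent positive results for deep hierarchical targets rely on a signal that ties intermediate features to the labels (Daniely, 2026; Ren, Dandi, Krzakala and Lee, 2026; Ren, Wang and Lee, 2026). Our lower bounds place no restriction on how the learner uses its examples.

**Simple pseudorandom functions.** Boyle, Couteau, Gilboa, Ishai, Kohl and Scholl (2020) conjecture that a shifted read-once XOR of ANDs is pseudorandom on uniform examples. Their conjecture, called variable-density LPN, would give a stronger bound than ours at a smaller depth. It was introduced for that construction, and we know of no reduction to it from standard LPN. Daniely and Vardi (2021) derive uniform-distribution hardness for automata and depth-three circuits from local pseudorandom generators.

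**Removing noise recursively.** Kim (2020), working with LWE, generates the noise of each instance from the output of an earlier one, and shows that the initial noise is eventually forgotten. Ding, Jain and Komargodski (2025) develop such a recursion for LPN and obtain weak pseudorandom functions in $\mathrm{NC}^1$. The proof of Theorem 4 uses this idea, and the credit for it is theirs. Those works aim at low depth and key homomorphism, and to our knowledge they do not address read-once formulas. We add a form of the recursion with one bit per wire and no reuse of variables, the extension to all smooth distributions, and the versions with a public circuit and with local correlations.

## 3 Problem Setting

We identify bits with $\mathbb F_2$, write $U$ for the uniform distribution, and take logarithms in base two. For $n=2^d$, a *tree-structured circuit* is a complete binary tree with leaves $x_1,\dots,x_n$, in this order, and an arbitrary gate $\mathbb F_2^2\to\mathbb F_2$ at each inner node. Let $\mathcal H_n$ be the set of functions these circuits compute. This is the class of Malach and Shalev-Shwartz, written with bits in place of signs. A gate may be a *projection*, which copies one input and ignores the other.

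A *family* is a probability distribution over Boolean functions. A *test* of size $T$ is a randomized Boolean circuit with at most $T$ gates and input bits. In particular, it reads at most $T$ examples.

**Definition 1.** Let $\mathcal F$ be a family, $\mathcal D$ an input distribution, and $\eta\in[0,\frac12]$. Draw $f\sim\mathcal F$ and independent inputs $x^{(i)}\sim\mathcal D$. We denote by $\mathrm{Adv}_T(\mathcal F,\mathcal D,\eta)$ the largest difference in acceptance probability that a test of size $T$ achieves between the sequences
$$\big(x^{(i)},\,f(x^{(i)})\oplus e_i\big)_i\qquad\text{and}\qquad\big(x^{(i)},\,y_i\big)_i .$$
Here the $e_i$ are independent Bernoulli$(\eta)$ bits and the $y_i$ are independent uniform bits. The family is *$T$-pseudorandom on $\mathcal D$* if $\mathrm{Adv}_T(\mathcal F,\mathcal D,0)\le 1/T$.

A *learner* is a randomized circuit that reads labeled examples and one fresh input, and guesses the label of that input. A polynomial-time learning algorithm, proper or not, gives a learner of polynomial size. Checking the guess turns a learner into a test. So on a $T$-pseudorandom family, a learner of size $T-O(1)$ is correct with probability at most $\frac12+\frac1T$.

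**Definition 2.** A distribution on $\mathbb F_2^n$ is *$\xi$-smooth* if it is a mixture of product distributions, each of which has $\Pr[x_i=1]\in[\xi,1-\xi]$ for all $i$.

This includes the uniform distribution and the non-degenerate product distributions. It also includes an arbitrary distribution after each bit is flipped independently with probability $\xi$. The mixture need not be efficiently samplable.

Call a family $\mathcal L$ *balanced* if every $L$ in its support has $\Pr_U[L=1]\in[\frac13,\frac23]$. All our circuits come from the following construction.

> **Construction** $\mathrm{Tree}(\mathcal L,k,r,b)$
>
> **Input:** a balanced family $\mathcal L$ supported on $\mathcal H_w$, powers of two $k$ and $b$, and a height $r\ge1$.
>
> 1. Take the complete $k$-ary tree of height $r$, which we call the *skeleton*.
> 2. Give each node $v$ its own $w$ blocks of $b$ input bits, with all blocks disjoint. Let $u_v\in\mathbb F_2^w$ list the parities of these blocks.
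> 3. Draw an independent *mask* $L_v\sim\mathcal L$ for each node.
> 4. At a leaf, set $f_v=L_v(u_v)$. At an inner node, set
> $$f_v=L_v(u_v)\oplus\bigwedge_{v'\text{ child of }v}f_{v'}.\tag{1}$$
> 5. Return the function computed at the root.

Lemma 13 places these functions in $\mathcal H_n$ whenever $n\ge bw(2k)^r$.

Our main example uses the inner product $\mathrm{IP}_\lambda(u)=\bigoplus_{i=1}^{\lambda}u_{2i-1}u_{2i}$. Set $b=w=2\lambda=2^{\lfloor d/3\rfloor}$. For $1\le r\le d/(3\log 2k)$, let $F_{n,k,r}\in\mathcal H_n$ be the function obtained when every mask is $\mathrm{IP}_\lambda$. We write $F_{n,k}$ when $r$ is the largest allowed integer. These are fixed, public read-once formulas over AND and XOR.

For any function $F$, let $\mathrm{Sh}(F)$ be the family of its *shifts* $x\mapsto F(x\oplus s)$, with $s$ uniform. The class $\mathcal H_n$ is closed under shifts, since the bottom gates can absorb negations.

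## 4 Main Results

We first state the assumptions. Let $\mathrm{Par}_\lambda$ be the family $a\mapsto\langle s,a\rangle$, with $s$ uniform in $\mathbb F_2^\lambda$.

**Assumption 1 (LPN).** For all constants $\eta\in(0,\frac12)$ and $C$, and all large $\lambda$,
$$\mathrm{Adv}_{\lambda^C}(\mathrm{Par}_\lambda,U,\eta)\le\lambda^{-C}.$$

This is the usual decision form of LPN against circuits (Blum, Furst, Kearns and Lipton, 1993). The best known attack takes time $2^{O(\lambda/\log\lambda)}$ (Blum, Kalai and Wasserman, 2003). For quantitative bounds we use a subexponential form of low-noise LPN (Alekhnovich, 2003).

**Assumption 2 (low-noise LPN).** There is $\gamma\in(0,1)$ such that, for all large $\lambda$ and all $\eta\in[\lambda^{-\gamma},\frac12]$, we have $\mathrm{Adv}_T(\mathrm{Par}_\lambda,U,\eta)\le1/T$ with $T=2^{\lambda^\gamma}$.

Our first result is the hardness of tree-structured circuits.

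**Theorem 3.**

**(a)** *Under Assumption 1, for every $C\ge2$ there is $k_0=O(C\log C)$ with the following property. For every fixed power of two $k\ge k_0$ and all large $n=2^d$, the family $\mathrm{Sh}(F_{n,k})$ is $n^C$-pseudorandom on every $n^{-1/4}$-smooth distribution.*

**(b)** *Under Assumption 2, for a suitable $k=\Theta(\log n)$, the family $\mathrm{Sh}(F_{n,k})$ is $n^{\Omega(\log n/\log\log n)}$-pseudorandom on every $n^{-1/4}$-smooth distribution.*

*In particular, under Assumption 1, no polynomial-time algorithm learns $\mathcal H_n$ to accuracy $\frac12+\frac1{\mathrm{poly}(n)}$ from noiseless examples on any such distribution.*

This follows from a general and unconditional statement: the construction converts hardness with noise into hardness without noise.

**Theorem 4.** *There is an absolute constant $c_0$ such that the following holds. Let $\mathcal F=\mathrm{Tree}(\mathcal L,k,r,b)$, where $k\ge16$, $\;n=2^d\ge bw(2k)^r$ and $b\ge\ln(4n)/(2\xi)$. Then $\mathcal F$ is supported on $\mathcal H_n$, and for every $\xi$-smooth $\mathcal D$ and every $T$,*
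$$\mathrm{Adv}_T(\mathcal F,\mathcal D,0)\;\le\;k^r\,\mathrm{Adv}_{Tn^{c_0}}(\mathcal L,U,2^{-k})\;+\;Tn\,2^{-kr/4}\;+\;T\,2^{1-n}.\tag{2}$$

To apply it to shifts, we use the following lemma.

**Lemma 5.** *For $\lambda\ge2$, the family $\mathrm{Sh}(\mathrm{IP}_\lambda)$ is balanced, and*
$$\mathrm{Adv}_T(\mathrm{Sh}(\mathrm{IP}_\lambda),U,\eta)\le\mathrm{Adv}_{O(T\lambda)}(\mathrm{Par}_\lambda,U,\eta).$$

The proofs are in the appendix, and the argument for Theorem 4 runs as follows. The block parities are close to uniform, so rejection sampling reduces the problem to uniform $u_v$. We then replace the value at each leaf of the skeleton by a hidden coin, tossed anew for every example.

This change rarely affects the label. A disagreement passes through an AND only if the other $k-1$ arguments equal one. The masks keep these arguments balanced at every height, so the disagreement probability shrinks by $2^{-\Omega(k)}$ per level.

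To an efficient test, however, the coins appear to reach the root. A node whose children are hidden coins outputs its mask with noise rate $2^{-k}$, so it looks like another hidden coin. Repeating this step up the skeleton makes the label look random.

Assumption 1 cannot be weakened for these formulas. LPN is therefore *equivalent* to a problem with no noise.

**Proposition 6.** *The conclusion of Theorem 3(a), for the uniform distribution alone, implies Assumption 1.*

### 4.1 Both Kinds of Gates Are Necessary

Ten of the sixteen two-input gates depend on both inputs. Up to negations, eight of them are AND and two are XOR.

**Corollary 7.** *Let $B$ be a set of two-input gates, and suppose Assumption 1 holds. Read-once formulas over $B$ and negation are learnable in polynomial time under product distributions if and only if $B$ does not contain gates of both kinds.*

Indeed, without AND-type gates the target is affine, and Gaussian elimination learns it on any distribution (Helmbold, Sloan and Warmuth, 1992). Without XOR-type gates it is a read-once AND/OR/NOT formula, which the algorithm of Schapire (1994) learns on any product distribution. With both kinds, the class contains every shift of $F_{n,k}$, and Theorem 3 applies.

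## 5 Hard Distributions that Satisfy LCA

Theorem 3 shows that some condition on the target is needed. We now show that the condition of Malach and Shalev-Shwartz has the right quantitative form.

Call an input or a gate *relevant* if flipping its value can change the output. For such a wire $g$ and the label $y$, write $G=(-1)^g$ and $Y=(-1)^y$. The *Local Correlation Assumption* (LCA) with parameter $\Delta$ requires
$$|\mathbb E[GY]|>|\mathbb E[Y]|+\Delta\qquad\text{for every relevant wire } g.$$

Let $\mathcal P_n(\Delta)$ consist of the pairs of a tree-structured circuit and a product distribution that satisfy LCA and have $\Pr[x_i=1]\in(\frac15,\frac45)$ for all $i$. A learner *learns* $\mathcal P_n(\Delta)$ if its guess is wrong with probability at most $\frac15$ on every pair. Malach and Shalev-Shwartz (2019) show that layerwise gradient descent reaches zero error on these pairs, with high probability, in time $\mathrm{poly}(n,1/\Delta)$.

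Our construction satisfies LCA when the masks are short parities and the inputs are biased. Let $z_1=x_{n/4+1}$ and $z_2=x_{n/2+1}$. Let $\mathcal D_p$ be the product distribution with $\Pr[z_1=1]=\frac23$, with $\Pr[z_2=1]=p$, and with $\Pr[x_i=1]=\frac25$ for all other bits.

**Lemma 8.** *Let $f$ be produced by the construction on the first $n/4$ inputs, with $k\ge16$ and $b\ge2$. Suppose every mask is a parity of at least one and at most $\ell$ variables. Then there are a circuit for $h=(f\wedge z_1)\vee z_2$ and a number $p$ with $|p-\frac14|\le5^{-b}$, such that*
$$(h,\mathcal D_p)\in\mathcal P_n\big(5^{-(b\ell+k)(r+2)}\big).$$

Let $\mathrm{Par}_{\lambda,\ell}$ be the family of parities whose secret is uniform among the vectors of weight $\ell$.

**Assumption 3 (sparse noisy parities).** There is $\gamma\in(0,1)$ such that for every $C$ there is $\ell$ for which
$$\mathrm{Adv}_{\lambda^C}(\mathrm{Par}_{\lambda,\ell},U,\eta)\le\lambda^{-C}$$
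for all large $\lambda$ and all $\eta\in[\lambda^{-\gamma},\frac12]$.

The best algorithms we know in this range take time $\lambda^{\Omega(\ell)}$ (Valiant, 2015; Chen, Shu and Zhou, 2025).

**Theorem 9.**

**(a)** *Under Assumption 3, for every $C$ there is $C'$ such that, for all large $n$, no learner of size $n^C$ learns $\mathcal P_n(n^{-C'})$.*

**(b)** *Under Assumption 2, there is a constant $K$ such that no polynomial-size learner learns $\mathcal P_n(2^{-(\log n)^K})$.*

Together with the positive result quoted above, this gives a threshold.

**Corollary 10.** *Under Assumption 3, the class $\mathcal P_n(\Delta)$ is learnable in polynomial time when $\Delta\ge n^{-O(1)}$, and is not learnable in polynomial time when $\Delta\le n^{-\omega(1)}$.*

The corollary concerns the whole class $\mathcal P_n(\Delta)$. Some subclasses without correlation, such as parities, remain easy.

## 6 Dependence on Depth

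The hard formulas need few alternations between AND and XOR, and can be evaluated with very little memory. A *read-once branching program of width $q$* scans $x_1,\dots,x_n$ in order while keeping one of $q$ states. Its transitions may depend on the position.

**Lemma 11.** *Every shift of $F_{n,k,r}$ is computed by a read-once formula of depth $2r+3$, with unbounded fan-in AND and XOR gates and possibly negated inputs. It is also computed by a read-once branching program of width $r+4$.*

**Theorem 12.** *Suppose Assumption 2 holds, and let $k$ be as in Theorem 3(b). For all large $n$ and all integers $r$ with*
$$\frac{280}{\gamma}\le r\le\frac{\log n}{3\log\log n},$$
*the family $\mathrm{Sh}(F_{n,k,r})$ is $n^{\gamma r/70}$-pseudorandom on every $n^{-1/4}$-smooth distribution.*

In this range, the exponent of the learning time grows at least linearly with the depth of the formula, and with the width of the program. In particular, any depth or width that tends to infinity, however slowly, rules out polynomial-time learning under the uniform distribution.

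## 7 Discussion

Correlation tests learn trees of AND gates, and linear algebra learns trees of XOR gates. Under LPN, no efficient method learns trees that have both. Theorem 4 gives the reason: composition can manufacture label noise, so a learner for a compositional class must detect its building blocks even through noise.

Our lower bounds are conditional, as they must be without a proof that $\mathrm P\ne\mathrm{NP}$. They are also at most quasi-polynomial, while the conjecture of Boyle et al. predicts subexponential hardness. It remains open to obtain subexponential hardness, or super-polynomial hardness at a fixed depth, from a standard assumption. It would also be interesting to extend Corollary 7 to gates of larger fan-in.

## Appendix A. Proof of Theorem 4

We first fix the positions of the blocks.

**Lemma 13.** *If $n=2^d\ge bw(2k)^r$, the blocks can be placed, independently of the masks, so that every function produced by the construction lies in $\mathcal H_n$.*

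*Proof.* By adding projection gates, a tree-structured circuit can be extended to any larger power of two inputs, where it ignores the new ones. We show by induction that a node of height $j$ is computed by a tree-structured circuit on $n_j=bw(2k)^j$ consecutive inputs.

For a leaf, take the circuit of $L_v\in\mathcal H_w$ and replace each of its inputs by a complete XOR tree on $b$ bits.

For an inner node of height $j$, put an XOR gate on top. Its left subtree is a complete binary AND tree over the $k$ children, and has $kn_{j-1}$ inputs. Its right subtree computes $L_v(u_v)$ as at a leaf, extended to $kn_{j-1}$ inputs.

Finally, extend the circuit of the root to $n$ inputs. ∎

Let $u=u(x)\in\mathbb F_2^W$ list all the block parities, so that $W\le n$. The functions of $\mathcal F$ depend on $x$ only through $u$. In the next two lemmas we view them as functions of a *uniform* $u$.

Define random values $\tilde f_v$ as follows. At each leaf, $\tilde f_v$ is a fresh uniform bit, which the test does not see. At each inner node, $\tilde f_v$ is computed from its children by (1). Let $f$ and $\tilde f$ be the two values at the root.

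**Lemma 14.** *For every choice of the masks, $\Pr[f\ne\tilde f]\le2^{-kr/4}$.*

*Proof.* At an inner node, $L_v(u_v)$ is independent of the AND in (1), and takes each value with probability at most $\frac23$. Conditioning on the AND gives
$$\Pr[f_v=1]\le\tfrac23,\qquad\Pr[\tilde f_v=1]\le\tfrac23 .$$
The same bounds hold at the leaves.

Let $\delta_j$ be the maximum of $\Pr[f_v\ne\tilde f_v]$ over nodes of height $j$, and fix a node $v$ of height $j+1$. Its mask contributes the same bit to $f_v$ and $\tilde f_v$, so these differ exactly when the two ANDs differ.

Change the arguments of the AND from $f_{v'}$ to $\tilde f_{v'}$, one child at a time. The step for $v'$ changes the AND only if $f_{v'}\ne\tilde f_{v'}$ and the other $k-1$ current arguments all equal one. Different children use disjoint variables and coins, so these $k$ events are independent. Therefore
$$\delta_{j+1}\le k\,(2/3)^{k-1}\,\delta_j\le2^{-k/4}\,\delta_j .$$
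The inequality $k(2/3)^{k-1}\le2^{-k/4}$ holds at $k=16$. It persists for larger $k$ because $\frac{17}{16}\cdot\frac23<2^{-1/4}$. Since $\delta_0\le1$, the lemma follows. ∎

Next we show that $\tilde f$ looks random.

**Lemma 15.** *A test of size $S$ distinguishes independent examples $(u,\tilde f)$ from uniformly labeled examples with advantage at most $k^r\,\mathrm{Adv}_{O(Sn)}(\mathcal L,U,2^{-k})$.*

*Proof.* List the inner nodes of the skeleton as $v_1,\dots,v_q$, in order of non-decreasing height. Then $q\le k^r$, and $v_q$ is the root.

In experiment $E_i$, the leaves and the nodes $v_1,\dots,v_i$ output fresh uniform bits in each example. All other nodes follow (1). The test sees $u$ and the value of the root. Thus $E_0$ gives the examples $(u,\tilde f)$, and $E_q$ gives uniform labels.

In $E_{i-1}$, the children of $v_i$ output independent uniform bits, which are used only in the AND at $v_i$. So $v_i$ outputs $L_{v_i}(u_{v_i})\oplus e$, where $e$ is Bernoulli$(2^{-k})$. The bits $e$ are independent across examples, and independent of $u$, of the masks and of all other coins. In $E_i$, the node $v_i$ outputs a uniform bit instead. Neither experiment uses $L_{v_i}$ anywhere else.

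Suppose a test distinguishes $E_{i-1}$ from $E_i$ with advantage $\alpha$. By averaging, we can fix all masks other than $L_{v_i}$ and keep advantage at least $\alpha$. We build a test for $\mathcal L$ as follows. Given an example $(a,y)$, set $u_{v_i}=a$ and use $y$ as the output of $v_i$. Draw the other coordinates of $u$ and the other coins, and evaluate the root. This takes $O(n)$ gates per example.

Noisy examples of $L\sim\mathcal L$ produce exactly $E_{i-1}$, and uniform labels produce exactly $E_i$. Hence $\alpha\le\mathrm{Adv}_{O(Sn)}(\mathcal L,U,2^{-k})$. Summing over $i$ proves the lemma. ∎

It remains to pass from uniform $u$ to smooth $x$.

**Lemma 16.** *Let $\mathcal D$ be $\xi$-smooth and let $b\ge\ln(4n)/(2\xi)$. Suppose a test of size $T$ has advantage $\alpha$ against $\mathcal F$ on $\mathcal D$. Then some test of size $T\cdot\mathrm{poly}(n)$, which reads at most $Tn$ examples with uniform $u$, has advantage at least $\alpha-T2^{1-n}$.*

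*Proof.* Each input from $\mathcal D$ is drawn by first choosing a product distribution. These choices are independent of the target. By averaging, we fix them for all examples without decreasing the advantage. We describe how to simulate one example, whose product distribution has $\Pr[x_i=1]=p_i$.

Under this distribution the block parities are independent. The parity of a block $J$ equals $t$ with probability
$$\tfrac12\Big(1+(-1)^t\prod_{i\in J}(1-2p_i)\Big),\qquad\text{where}\quad\Big|\prod_{i\in J}(1-2p_i)\Big|\le e^{-2\xi b}\le\frac1{4n}.$$
So the density $\rho(u)=2^W\Pr[u(x)=u]$ is at most $(1+\frac1{4n})^n\le2$.

Read $n$ examples $(u,y)$ with uniform $u$, and accept each with probability $\rho(u)/2$. Each is accepted with overall probability exactly $\frac12$, so all are rejected with probability $2^{-n}$. Otherwise, the first accepted $u$ has exactly the law of $u(x)$. Draw $x$ from the product distribution conditioned on $u(x)=u$, and output $(x,y)$.

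The input $x$ now has the required law. If $y$ was the value of the target on $u$, it is the value of the target on $x$. If $y$ was an independent uniform bit, it remains one.

The conditional draw can be made bit by bit. The probability for a bit depends only on its position and on the parity still required from its block, so these probabilities can be built into the test. The density $\rho(u)$ is a product of $W$ factors, each taking one of two built-in values. The simulation tosses at most $2n$ biased coins. Computing each bias to within $2^{-2n}$ takes $\mathrm{poly}(n)$ gates, and changes the law of the example by at most $2^{-n}$ in total variation.

Summing both errors over at most $T$ examples gives total variation at most $T2^{1-n}$ in each of the two experiments. To obtain the stated loss, note that on the event that all $n$ trials for some example are rejected, the new test may simply reject. This event has the same probability in both experiments and, under exact sampling, is independent of the target and the simulated examples. It therefore reduces the advantage by at most $T2^{-n}$. The rounding costs at most $2nT2^{-2n}$ in each experiment, which is at most $T2^{-n}$ in total since $n\ge32$. ∎

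*Proof of Theorem 4.* Lemma 13 gives the claim about $\mathcal H_n$. Given a test of size $T$, apply Lemma 16. The new test reads at most $Tn$ examples. By Lemma 14 and a union bound, replacing $f$ by $\tilde f$ in all of them changes its acceptance probability by at most $Tn2^{-kr/4}$. Lemma 15 bounds the remaining advantage, and (2) follows. ∎

## Appendix B. Proofs of Section 4

*Proof of Lemma 5.* Every shift of $\mathrm{IP}_\lambda$ equals one with probability $\frac12(1-2^{-\lambda})\in[\frac38,\frac12]$.

Write $u=(a,z)$, where $a$ holds the odd coordinates and $z$ the even ones, so that $\mathrm{IP}_\lambda(u)=\langle a,z\rangle$. Draw a uniform $t\in\mathbb F_2^\lambda$ once. Given an example $(a,y)$, draw a fresh uniform $z$ and output
$$\big((a\oplus t,\,z),\;y\oplus\langle a,z\rangle\big).$$
If $y=\langle s,a\rangle\oplus e$, the new label is $\langle a,z\oplus s\rangle\oplus e$. This is a noisy example of $\mathrm{IP}_\lambda$ with the uniform shift $(t,s)$, on an input that is uniform and independent of the shift. If $y$ is an independent uniform bit, so is the new label. The transformation uses $O(\lambda)$ gates per example. ∎

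*Proof of Theorem 3.* A uniform shift of $x$ induces independent uniform shifts of the vectors $u_v$. Hence
$$\mathrm{Sh}(F_{n,k,r})=\mathrm{Tree}(\mathrm{Sh}(\mathrm{IP}_\lambda),k,r,b).$$
We have $bw\le n^{2/3}$ and $(2k)^r\le n^{1/3}$. For $\xi=n^{-1/4}$ and large $n$, we also have $b\ge n^{1/3}/2\ge\ln(4n)/(2\xi)$. So for $k\ge16$ and every $n^{-1/4}$-smooth $\mathcal D$, Theorem 4 and Lemma 5 give
$$\mathrm{Adv}_T(\mathrm{Sh}(F_{n,k,r}),\mathcal D,0)\le n\,\mathrm{Adv}_{Tn^{c_0+1}}(\mathrm{Par}_\lambda,U,2^{-k})+Tn2^{-kr/4}+T2^{1-n},\tag{3}$$
where $\lambda\ge n^{1/3}/4$.

(a) Choose $k_0\ge16$ so that every $k\ge k_0$ satisfies $k/(24\log2k)\ge2C+2$. Some $k_0=O(C\log C)$ suffices. For fixed $k$ and large $n$, the largest allowed $r$ is at least $d/(6\log2k)$. Therefore
$$2^{-kr/4}\le n^{-k/(24\log2k)}\le n^{-2C-2}.$$
Take $T=n^C$. The second term of (3) is at most $n^{-C-1}$. For large $n$, the same is true of the first term by Assumption 1, and of the third. The sum is at most $1/T$.

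(b) Let $k$ be the largest power of two that is at most $\gamma\log\lambda$. For large $n$, we have $2^{-k}\ge\lambda^{-\gamma}$ and $\gamma d/7\le k\le d/3$. Take any allowed $r\ge280/\gamma$, and set $T=2^{kr/10}$.

Since $kr\ge40d$, we have $T^2n2^{-kr/4}=n2^{-kr/20}\le1/n$. So the second term of (3) is at most $1/(nT)$.

Since $T\le2^{d^2}$ and $\lambda^\gamma=n^{\Omega(1)}$, Assumption 2 bounds the first term by $1/(3T)$ for large $n$. The third term obeys the same bound. We conclude that
$$\mathrm{Sh}(F_{n,k,r})\text{ is }2^{kr/10}\text{-pseudorandom on }\mathcal D,\qquad\text{and}\qquad2^{kr/10}\ge n^{\gamma r/70}.\tag{4}$$
The largest allowed $r$ is $\Theta(d/\log d)$, which proves (b). ∎

*Proof of Proposition 6.* Suppose Assumption 1 fails. Then there are $\eta$, $C$ and infinitely many dimensions $\lambda'$ with $\mathrm{Adv}_{\lambda'^C}(\mathrm{Par}_{\lambda'},U,\eta)>\lambda'^{-C}$.

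Fix any power of two $k\ge16$ with $2(2/3)^k\le\eta$. For a large such $\lambda'$, take the largest $n=2^d$ with $w=2^{\lfloor d/3\rfloor}\le\lambda'$. Then $\lambda'\le n$.

Given a uniform example $(x,y)$ of a shift of $F_{n,k}$, compute the block parities $(a,z)$ of the root. If $(t,s)$ is the shift induced on them, then
$$y\oplus\langle a,z\rangle=\langle a,s\rangle\oplus\langle z,t\rangle\oplus\langle t,s\rangle\oplus e,$$
where $e$ is the AND at the root. The bit $e$ is independent of $(a,z)$. Its probability of being one is at most $(2/3)^k$, and does not depend on the shift.

We now transform the examples $\big((a,z),\,y\oplus\langle a,z\rangle\big)$ in four steps.

1. Add them in disjoint pairs. This removes the constant $\langle t,s\rangle$ and leaves a known noise rate of at most $\eta$.
2. Append $\lambda'-w$ uniform coordinates to each input.
3. Add one uniformly chosen linear function to all the labels, which makes the secret uniform.
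4. Flip the labels independently, at the rate that brings the total noise to $\eta$.

Up to an exponentially small error from rounding the last coin, the result is distributed as noisy examples of $\mathrm{Par}_{\lambda'}$. Uniform labels are mapped to uniform labels.

For infinitely many $n$, we obtain a test of size $n^{C+O(1)}$ with advantage at least $n^{-C}/2$ against $\mathrm{Sh}(F_{n,k})$. The exponent does not depend on $k$. For large $k$, this contradicts the conclusion of Theorem 3(a). ∎

## Appendix C. Proofs of Section 5

*Proof of Lemma 8.* Under $\mathcal D_p$, a parity $g$ of $j$ inputs of $f$ has $\mathbb E(-1)^g=5^{-j}$. Each $f_v$ is a parity of at least $b$ inputs, possibly XORed with an independent bit. Hence
$$\big|\Pr[f_v=1]-\tfrac12\big|\le\tfrac12\,5^{-b},\qquad\text{and so}\qquad\Pr[f_v=1]\in[\tfrac25,\tfrac35].$$

Let $q=\Pr[f=1]$. Since $\Pr[h=0]=(1-\frac23q)(1-p)$, the choice
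$$p=1-\frac1{2-\frac43q}$$
gives $\mathbb E[Y]=0$. As a function of $q$, this equals $\frac14$ at $q=\frac12$ and is $1$-Lipschitz on $[\frac25,\frac35]$. So $|p-\frac14|\le5^{-b}$, and $p\in[0.21,0.29]$.

We implement each mask with XOR gates, and use projections to skip the subtrees that contain none of its variables. Irrelevant gates are set to constants. Every relevant wire then computes one of the following:

- a nonempty parity of inputs;
- some $f_v$, or an AND of at most $k$ values $f_v$ from sibling nodes;
- one of $z_1$, $z_2$, $f\wedge z_1$ and $h$.

Each of these takes both values with probability at least $5^{-k}$. So $\mathrm{Var}(G)\ge5^{-k}$ for every relevant wire $g$.

Let $\kappa=\Pr[y=1\mid g=1]-\Pr[y=1\mid g=0]$. Since $\mathbb E[Y]=0$,
$$\mathbb E[GY]=\mathrm{Cov}(G,Y)=\kappa\,\mathrm{Var}(G).$$
Each gate on the path from $g$ to the output combines the current value with an independent bit $g'$. The values on the path thus form a Markov chain, and $\kappa$ is a product of one factor per gate. The factor is $1-2\Pr[g'=1]$ for XOR, $\Pr[g'=1]$ for AND, $\Pr[g'=0]$ for OR, and $1$ for a projection.

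The path visits at most $r+1$ skeleton nodes. At each one there are two cases.

- The path starts inside the mask. Its factors there multiply to at least $5^{-b\ell}$. At an inner node it is then XORed with the AND, which contributes at least $1-2(3/5)^k\ge5^{-k}$.
- The path goes through the AND. Its factors there multiply to at least $(2/5)^k$. It is then XORed with the mask, which contributes at least $5^{-b\ell}$.

In both cases the node contributes at least $5^{-(b\ell+k)}$. The two top gates of $h$ together contribute at least $\frac25\cdot0.71>\frac15$, wherever the path enters them. Since $b\ell\ge2$,
$$|\mathbb E[GY]|\ge5^{-k-1}\cdot5^{-(b\ell+k)(r+1)}>5^{-(b\ell+k)(r+2)}.\qquad∎$$

*Proof of Theorem 9.* Fix $C\ge1$. Let $b$ be a power of two between $(C+2)d$ and $2(C+2)d$, and set $T=n^{C+2}$. We apply Theorem 4 on $n/4$ inputs. The distribution is the product distribution $\mathcal D'$ with all probabilities $\frac25$, for which our $b$ is large enough. In each part we choose $\mathcal F=\mathrm{Tree}(\mathcal L,k,r,b)$, with $w=\lambda$, so that
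$$\mathrm{Adv}_T(\mathcal F,\mathcal D',0)=o(1).\tag{5}$$

For (a), let $\lambda=2^{\lfloor d/3\rfloor}$. Let $k$ be the largest power of two that is at most $\gamma\log\lambda$, and let $r=\lceil28(C+4)/\gamma\rceil$. Since $k\ge\gamma d/7$, we have $2^{-kr/4}\le n^{-C-4}$.

By Assumption 3, there is a constant $\ell$ such that $\mathcal L=\mathrm{Par}_{\lambda,\ell}$ has $\mathrm{Adv}_{Tn^{c_0}}(\mathcal L,U,2^{-k})\le n^{-2}$. Also $b\lambda(2k)^r\le n^{1/3}\,\mathrm{polylog}(n)\le n/4$. So (2) gives (5). The correlation in Lemma 8 is $5^{-O(\log n)}$, which is at least $n^{-C'}$ for a constant $C'$.

For (b), let $\lambda$ be a power of two between $d^{2/\gamma}$ and $2d^{2/\gamma}$. Let $k\ge16$ be a constant power of two with $k/(24\log2k)\ge C+4$, and let $r=\lfloor d/(3\log2k)\rfloor$. Again $2^{-kr/4}\le n^{-C-4}$ and $b\lambda(2k)^r\le n/4$ for large $n$.

Let $\mathcal L$ be uniform over the nonzero parities on $\lambda$ bits. It is within $2^{-\lambda}$ of $\mathrm{Par}_\lambda$ in total variation. Assumption 2 gives $\mathrm{Adv}_{Tn^{c_0}}(\mathcal L,U,2^{-k})\le2^{1-d^2}$, and (5) follows. Lemma 8 applies with $\ell=\lambda$ and gives correlation $2^{-O(d^{2+2/\gamma})}$. For large $n$ this is at least $2^{-d^K}$, where $K=3+2/\gamma$ does not depend on $C$.

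In either part, suppose that a learner of size $n^C$ learns the class. We build a test for $\mathcal F$. It extends each example $(x,y')$ to $n$ input bits by drawing the missing ones from $\mathcal D_{1/4}$, and replaces the label by $(y'\wedge z_1)\vee z_2$. It runs the learner with the last label hidden, and accepts if the guess is right. With coin biases rounded to $O(\log n)$ bits, the test has size at most $T$, and the rounding changes its acceptance probability by $o(1)$.

Suppose first that $y'=f(x)$, where $f$ is in the support of $\mathcal F$. The learner's view is within $n^C5^{-b}=o(1)$, in total variation, of its view on the pair $(h,\mathcal D_p)$ from Lemma 8. So the test accepts with probability at least $\frac45-o(1)$.

Suppose instead that the $y'$ are uniform. With probability $\frac23\cdot\frac34=\frac12$, the last example has $z_1=1$ and $z_2=0$. Its label is then a uniform bit, independent of the learner's view. So the test accepts with probability at most $\frac34+o(1)$.

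The advantage is at least $\frac1{20}-o(1)$, which contradicts (5). ∎

## Appendix D. Proofs of Section 6

*Proof of Lemma 11.* A mask is an XOR of ANDs of two block parities, so it has depth three. Each level of the skeleton adds one AND and one XOR. This gives depth $2r+3$, and a shift only negates inputs.

For the branching program, we first note that four states suffice to add a mask to a stored bit. For each pair of blocks, a second bit accumulates the parity $a$ of the first block. While reading the second block, the program adds $a\,x_i$ to the stored bit. So a leaf needs width four.

At an inner node, the layout of Lemma 13 presents the children first and the mask last. The program runs the children one after another on the same states. It enters one extra state as soon as a child returns zero, and stays there until all the children have been read. It then holds the value of the AND, and adds the mask using four states. Each level thus adds one state, for a total of $r+4$. A shift only changes the transitions. ∎

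*Proof of Theorem 12.* The chosen $k$ satisfies $2k\le d$, so every $r\le d/(3\log d)$ is allowed in the definition of $F_{n,k,r}$. The claim is then (4). ∎
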